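# A short proof of optimal recovery in sparse block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sparse block model with two symmetric classes and edge probabilities $a/n$ and $b/n$. Mossel, Neeman and Sly proved that, when $(a-b)^2/(a+b)$ is large, a variant of belief propagation labels the largest possible fraction of the nodes correctly. Yu and Polyanskiy later removed the condition on $a$ and $b$. We give a short proof for all $a,b>0$. The main step, robust reconstruction on Poisson trees, follows from two elementary inequalities and an induction, and it comes with an explicit exponential rate. The only result used as a black box is the existence of an algorithm that beats random guessing, and that algorithm is called once.

## 1. Introduction

### 1.1. Sparse stochastic block models

The stochastic block model [8] is a random graph with hidden communities. In the version studied here, each of $n$ nodes belongs to one of two classes. Two nodes are joined with probability $a/n$ if their classes agree, and with probability $b/n$ if they differ. For fixed $a$ and $b$, a positive fraction of the nodes are isolated, so the classes can be recovered only in part.

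Decelle et al. [5] predicted that one can beat a random guess exactly when $(a-b)^2>2(a+b)$. This was proved by Mossel, Neeman and Sly [14, 16] and, for the algorithmic half, independently by Massoulié [13].

Mossel, Neeman and Sly [15] then found the best possible accuracy, and an efficient algorithm attaining it, when $(a-b)^2\ge C(a+b)$ for a large constant $C$. Most of their proof concerns a broadcast process on a tree. They show that noise at distant leaves does not lower the accuracy with which the root can be guessed. This requires a priori estimates from weighted majorities, followed by separate contraction arguments in several ranges of the parameters.

Two other proofs of the tree statement have appeared since. Abbe, Cornacchia, Gu and Polyanskiy [2] gave a much shorter contraction argument based on the Bhattacharyya coefficient. It still needs a strong signal, namely $(a-b)^2/(2(a+b))$ above about $3.513$. Yu and Polyanskiy [18] covered all parameters. They proved a strict form of the stringy tree lemma of Evans et al. [6] in the degradation order on channels, and deduced that belief propagation has at most one nontrivial fixed point.

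For the passage from trees to graphs, Hopkins et al. [9] recently showed that belief propagation can be started from an eigenvector of the nonbacktracking matrix. Their proof uses the spectral theory of that matrix and quotes the theorem of [18].

### 1.2. Our results: A simpler proof

We prove the main theorem of [15] in the full range obtained in [18]. Informally, it says the following.

**Theorem 1.1.** *For all $a,b>0$, some polynomial-time algorithm recovers the classes with the best asymptotic accuracy that any algorithm can achieve.*

Our plan for the tree is due to Yu and Polyanskiy: compare the noisy posterior mean with a scaled copy of the noiseless one, and show that the scale factor improves with the depth. The simplification comes from making the comparison in a weaker order, the *less noisy* order of Körner and Marton [11]. We use its $\chi^2$ form, due to Makur and Polyanskiy [12], which here involves only the test functions $u^2/(1+mu)$. This order was applied to belief propagation in [17] and to broadcasting on trees in [7].

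The new point is that, for these test functions, the stringy tree lemma follows from the tangent-line inequality for $1/x$, with an explicit gain that is uniform in $m$ (Lemma 3.3). The squared scale factor can therefore be taken to follow the recursion $t\mapsto t+\kappa t(1-t)$, which drives it to $1$. We need no fixed points or limits of channels, no majority estimators, and no case analysis in the parameters.

We also shorten the passage to graphs. The algorithm of [15] reruns a weak recovery algorithm for almost every node, aligns the outputs using a node of high degree, and handles the unknown noise level with a two-stage estimator. We instead hold out a random set of edges, a device used in [1, 4]. The held-out edges turn the output of a single run into independent noisy labels with a noise level of our choosing.

## 2. Definitions and main results

Throughout, $a,b>0$ are fixed, and
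$$d=\frac{a+b}{2},\qquad \theta=\frac{a-b}{a+b}\in(-1,1).$$
The condition $(a-b)^2>2(a+b)$ then reads $d\theta^2>1$. Implicit constants may depend on $a$ and $b$. We write "a.a.s." for "with probability tending to one as $n\to\infty$". The value $\operatorname{sgn}0$ is an independent fair sign.

### 2.1. The block model

**Definition 2.1 (Block model).** To sample $(G,\sigma)\sim\mathcal G(n,a/n,b/n)$, give the nodes independent uniform labels $\sigma_v\in\{\pm1\}$. Then include each pair $uv$ as an edge, independently, with probability
$$p_{uv}=\frac dn(1+\theta\sigma_u\sigma_v).$$

The following theorem is the one result that we do not prove. It is also the black box of [15].

**Theorem 2.2 (Weak recovery [13, 16]).** *If $d\theta^2>1$, there are a constant $r_0>0$ and a randomized polynomial-time algorithm that, given $G$, outputs $\xi\in\{\pm1\}^n$ with $|\sum_v\xi_v\sigma_v|\ge r_0n$ a.a.s.*

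This form is contained in Theorem 2.9 of the arXiv version of [16].

### 2.2. Broadcasting on trees

Let $T$ be a Galton–Watson tree with root $\rho$ and offspring law $\operatorname{Pois}(d)$. Write $L_k$ for its $k$th generation and $T_k$ for the tree cut off at depth $k$.

**Definition 2.3 (Broadcast process and noisy labels).** The root receives a uniform label $\sigma_\rho\in\{\pm1\}$. Each child independently receives its parent's label with probability $(1+\theta)/2$, and the opposite label otherwise. For $\varepsilon\in(0,1]$, the *noisy labels of strength $\varepsilon$* are signs $\tau_u$ that, given $(T,\sigma)$, are independent with means $\varepsilon\sigma_u$.

The *magnetization* and the *noisy magnetization* of the root are
$$X_k=\mathbb E[\sigma_\rho\mid T,\sigma_{L_k}],\qquad Y_k=\mathbb E[\sigma_\rho\mid T,\tau_{L_k}].$$
By the Markov property, $X_k$ is unchanged if we also condition on all labels below $L_k$. It is therefore a backward martingale, so $\mathbb E|X_k|$ and $x_k:=\mathbb EX_k^2$ are nonincreasing. Put $x=\lim_k x_k$.

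The Markov property also gives $Y_k=\mathbb E[X_k\mid T,\tau_{L_k}]$, and hence
$$\mathbb E(X_k-Y_k)^2=x_k-\mathbb EY_k^2. \tag{2.1}$$

### 2.3. Reconstruction accuracy on trees and graphs

**Definition 2.4 (Optimal accuracies [15]).** The optimal accuracy on the tree is
$$p_T(a,b)=\frac12+\frac12\lim_{k\to\infty}\mathbb E|X_k|.$$
The accuracy of a labeling $f=f(G)\in\{\pm1\}^n$ is
$$\operatorname{acc}(f)=\frac12+\frac1{2n}\Big|\sum_v f_v\sigma_v\Big|.$$
The optimal accuracy on the graph is
$$p_G(a,b)=\lim_{\alpha\to0}\limsup_{n\to\infty}\ \sup_f\ \sup\{p:\Pr(\operatorname{acc}(f)\ge p)\ge\alpha\},$$
where $f$ ranges over all functions of the graph.

### 2.4. Our results

**Theorem 2.5 (Optimal recovery).** *For all $a,b>0$, we have $p_G(a,b)=p_T(a,b)$. Moreover, there is a randomized polynomial-time algorithm whose accuracy converges in probability to this value.*

The main theorem of [15] (Theorem 2.9 there) is the case $(a-b)^2\ge C(a+b)$. As in that paper, the algorithm is given $a$ and $b$, and operations on real numbers have unit cost.

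The main ingredient is the following estimate on trees.

**Theorem 2.6 (Robust reconstruction).** *Let $\kappa=d^2e^{-d}\theta^4(1-\theta^2)^4x^2$. For all $\varepsilon\in(0,1]$ and $k\ge0$,*
$$\mathbb E(X_k-Y_k)^2\le\varepsilon^{-2}(1+\kappa)^{-k}.$$

If $x>0$, then $\theta\neq0$ and so $\kappa>0$. If $x=0$, then $p_T=1/2$, and the left side tends to zero by (2.1). In both cases, noisy labels of any fixed strength give the same limiting accuracy as the true labels. Janson and Mossel [10] had shown earlier that such noise does not move the reconstruction threshold.

We prove Theorem 2.6 in Section 3 and deduce Theorem 2.5 in Section 4.

## 3. Robust reconstruction on Galton–Watson trees

### 3.1. Magnetization

A *message* is a random variable in $(-1,1)$ with a symmetric law. Only the law will matter. For messages $U$ and $V$, define the message $U*V$ by
$$\mathbb E\,g(U*V)=\mathbb E\Big[(1+UV)\,g\Big(\frac{U+V}{1+UV}\Big)\Big] \tag{3.1}$$
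for bounded measurable $g$. Here and below, distinct messages inside one expectation are independent. The operation $*$ is commutative. Set $U^{*0}=0$ and $U^{*j}=U^{*(j-1)}*U$.

Formula (3.1) is Bayes' rule. Suppose that two observations are conditionally independent given a uniform sign $\sigma$, and that they give it posterior means $U$ and $V$. Given $\sigma$, their laws have densities $1+\sigma U$ and $1+\sigma V$ with respect to their unconditional laws. Their joint law therefore has density $1+UV$ with respect to the product law, and together they give $\sigma$ the posterior mean $(U+V)/(1+UV)$.

The observations $k$ levels below one child of $\rho$ give $\sigma_\rho$ a posterior mean distributed as $\theta X_k$, or as $\theta Y_k$ in the noisy case. Both are messages, since $|\theta|<1$ and the model is invariant under flipping all labels. Thus, with an independent $N\sim\operatorname{Pois}(d)$,
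$$X_{k+1}\overset{\text{law}}=(\theta X_k)^{*N},\qquad Y_{k+1}\overset{\text{law}}=(\theta Y_k)^{*N},\qquad Y_0\overset{\text{law}}=\varepsilon X_0. \tag{3.2}$$

On a given tree, the same rule computes $Y_k$ by *belief propagation*. Put $y_u=\varepsilon\tau_u$ for $u\in L_k$. At the other nodes of $T_k$, put
$$y_u=\frac{\prod_i(1+\theta y_i)-\prod_i(1-\theta y_i)}{\prod_i(1+\theta y_i)+\prod_i(1-\theta y_i)}, \tag{3.3}$$
where $i$ ranges over the children of $u$. Then $Y_k=y_\rho$, which is an odd function of $\tau$.

### 3.2. Comparing messages

**Definition 3.1.** For a message $U$ and $|m|<1$, let
$$\Phi_U(m)=\mathbb E\frac{U^2}{1+mU}=\mathbb E\frac{U^2}{1-m^2U^2}.$$
Write $U\preceq V$ if $\Phi_U(m)\le\Phi_V(m)$ for all $|m|<1$.

The two expressions for $\Phi_U$ agree by symmetry. Directly from the definitions, for $|c|\le1$,
$$\Phi_{cU}(m)=c^2\Phi_U(cm),\qquad \Phi_{U*V}(m)=\mathbb E\frac{(U+V)^2}{1+UV+m(U+V)}. \tag{3.4}$$

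Our first lemma says that the recursion (3.2) respects this order. The fact is known [7, 17], and we include a direct proof.

**Lemma 3.2.** *If $U\preceq V$, then $U*W\preceq V*W$ for every message $W$.*

*Proof.* Fix $m,w\in(-1,1)$ and put $m'=(m+w)/(1+mw)\in(-1,1)$. Then
$$1+uw+m(u+w)=(1+mw)(1+m'u),$$
and
$$\frac{(u+w)^2}{1+m'u}=w^2+(2w-m'w^2)\,u+(1-m'w)^2\frac{u^2}{1+m'u}.$$
Insert these identities in (3.4), and average over $U$ using $\mathbb EU=0$. With $m'$ now a function of $W$, we get
$$\Phi_{U*W}(m)=\mathbb E\,\frac{W^2+(1-m'W)^2\,\Phi_U(m')}{1+mW}.$$
The right side can only increase when $\Phi_U$ is replaced by $\Phi_V$. ∎

### 3.3. The gain from branching

Multiplying a message by $c$ corresponds to passing the hidden sign through a noisy channel before it is observed. The next lemma says that two observations lose less from independent noise than from shared noise. With zero on the right side, it is a consequence of the stringy tree lemma [6].

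**Lemma 3.3.** *For all messages $U,V$, all $c\in[0,1]$ and all $|m|<1$,*
$$\Phi_{(cU)*(cV)}(m)-\Phi_{c(U*V)}(m)\ \ge\ 2c^2(1-c^2)\,\mathbb E[U^2(1-U^2)]\,\mathbb E[V^2(1-V^2)].$$

*Proof.* Put $Z=(U+V)/(1+UV)$, and consider the positive quantities
$$A=1+UV+mc(U+V)=(1+UV)(1+mcZ),\qquad A'=1+c^2UV+mc(U+V).$$
By (3.4), the difference in the lemma equals $c^2\,\mathbb E[(U+V)^2(1/A'-1/A)]$. Convexity of the reciprocal gives
$$\frac1{A'}-\frac1A\ge\frac{A-A'}{A^2}=\frac{(1-c^2)UV}{A^2}.$$
The difference is therefore at least $c^2(1-c^2)$ times
$$\mathbb E\frac{UVZ^2}{(1+mcZ)^2}=\sum_{j\ge0}(j+1)(-mc)^j\,\mathbb E[UVZ^{j+2}]. \tag{3.5}$$

The terms with $j$ odd vanish, by the symmetry $(U,V)\mapsto(-U,-V)$. For the other terms, use
$$1-Z^2=\frac{(1-U^2)(1-V^2)}{(1+UV)^2}. \tag{3.6}$$
Given $|U|$ and $|V|$, the product $UV$ is equally likely to be $|UV|$ or $-|UV|$. By (3.6), $Z^2$ is at least as large in the first case as in the second. Hence every term of (3.5) with $j$ even is nonnegative.

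We keep only the term $j=0$. Using $\mathbb E[UV]=0$ and (3.6), and averaging over the sign of $UV$, we find
$$\mathbb E[UVZ^2]=-\mathbb E[UV(1-Z^2)]=\mathbb E\Big[(1-U^2)(1-V^2)\frac{2U^2V^2}{(1-U^2V^2)^2}\Big].$$
The last denominator is at most $1$, and the lemma follows. ∎

### 3.4. Putting it together

*Proof of Theorem 2.6.* We may assume $\theta\ne0$, since otherwise $\kappa=0$ and the bound follows from (2.1). Define
$$t_0=\varepsilon^2,\qquad t_{k+1}=t_k+\kappa t_k(1-t_k).$$
Since $\kappa\le d^2e^{-d}<1$, every $t_k$ lies in $(0,1]$. We claim that
$$\sqrt{t_k}\,\theta X_k\preceq\theta Y_k\qquad\text{for all }k\ge0. \tag{3.7}$$

For $k=0$, the two sides have the same law. Assume (3.7) for some $k$, and write $c=\sqrt{t_k}$, $U=\theta X_k$ and $V=\theta Y_k$. For every $j\ge0$,
$$V^{*j}\succeq(cU)^{*j}\succeq c\,(U^{*j}). \tag{3.8}$$
The first comparison follows from Lemma 3.2 by replacing one factor at a time. The second follows by induction on $j$, because Lemmas 3.2 and 3.3 give
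$$(cU)^{*(j-1)}*(cU)\ \succeq\ \big(c\,(U^{*(j-1)})\big)*(cU)\ \succeq\ c\,(U^{*j}).$$

Now average (3.8) over $j=N$, keeping the gain from Lemma 3.3 when $N=2$. That event has probability $d^2e^{-d}/2$, and $\mathbb E[U^2(1-U^2)]\ge\theta^2(1-\theta^2)x$. By (3.2),
$$\Phi_{Y_{k+1}}(m)\ \ge\ \Phi_{\sqrt{t_k}X_{k+1}}(m)+\frac{\kappa t_k(1-t_k)}{(1-\theta^2)^2}. \tag{3.9}$$

The last term pays for raising $t_k$ to $t_{k+1}$. Indeed, for $|m|\le|\theta|$ and $t\in[0,1]$,
$$\frac{\partial}{\partial t}\Phi_{\sqrt tX_{k+1}}(m)=\mathbb E\frac{X_{k+1}^2}{(1-tm^2X_{k+1}^2)^2}\le\frac1{(1-\theta^2)^2}.$$
So (3.9) gives $\Phi_{Y_{k+1}}(m)\ge\Phi_{\sqrt{t_{k+1}}X_{k+1}}(m)$ for $|m|\le|\theta|$. By the first identity in (3.4), this proves (3.7) for $k+1$.

Taking $m=0$ in (3.7) gives $\mathbb EY_k^2\ge t_kx_k$. By (2.1), it follows that $\mathbb E(X_k-Y_k)^2\le1-t_k$. Finally,
$$\frac{1-t_{k+1}}{t_{k+1}}=\frac{1-t_k}{t_k}\cdot\frac{1-\kappa t_k}{1+\kappa-\kappa t_k}\le\frac1{1+\kappa}\cdot\frac{1-t_k}{t_k},$$
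and so $1-t_k\le\varepsilon^{-2}(1+\kappa)^{-k}$. ∎

**Remark 3.4.** The same identities give the known fact [3, 6] that $x=0$ when $d\theta^2\le1$. By (3.1), (3.6) and symmetry,
$$1-\mathbb E(U*V)^2=\mathbb E\frac{(1-U^2)(1-V^2)}{1-U^2V^2}\ge(1-\mathbb EU^2)(1-\mathbb EV^2).$$
Hence $1-x_{k+1}\ge\mathbb E(1-\theta^2x_k)^N=e^{-d\theta^2x_k}$. In the limit $1-x\ge e^{-d\theta^2x}$, which forces $x=0$ if $d\theta^2\le1$.

## 4. From trees to graphs

Given a radius $k\ge1$, let $I(v)$ be the set of nodes at distance less than $k$ from $v$, and let $S(v)$ be the set at distance exactly $k$. The *ball* $B(v)$ is the graph on $I(v)\cup S(v)$ formed by the edges of $G$ that meet $I(v)$. Revealing it exposes only pairs of nodes that meet $I(v)$.

### 4.1. Coupling with the tree

We begin with a standard coupling (see [14]).

**Lemma 4.1.** *Let $k\le\lceil\sqrt{\log n}\rceil$ and $u\ne v$. The labeled balls $B(u)$ and $B(v)$ can be coupled with two independent copies of $(T_k,\sigma)$ so that a.a.s. the balls are disjoint, have at most $n^{1/8}$ nodes each, and agree with these copies as rooted labeled graphs.*

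*Proof.* In the tree, the numbers of children of a node with the same label and with the opposite label are independent $\operatorname{Pois}(a/2)$ and $\operatorname{Pois}(b/2)$ variables. Since $\mathbb E|T_k|=n^{o(1)}$, both trees a.a.s. have at most $n^{1/8}$ nodes.

Condition on the labels of $G$, which a.a.s. satisfy $|\sum_z\sigma_z|\le n^{2/3}$. Give the two roots the labels $\sigma_u$ and $\sigma_v$, and explore both balls breadth first. Suppose that at most $2n^{1/8}$ nodes have been found so far.

The new neighbors of the current node with the same and with the opposite label are counted by independent binomials. These have $n/2+O(n^{2/3})$ trials and success probabilities $a/n$ and $b/n$. They can thus be coupled with the Poisson counts except with probability $O(n^{-1/3})$. A new edge to a node already found has probability $O(n^{-7/8})$. Summed over at most $2n^{1/8}$ steps, these errors tend to zero. ∎

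### 4.2. The upper bound

The next proposition is essentially from [14], as is the idea of revealing the labels outside a ball. We prove it in the form that Definition 2.4 requires.

**Proposition 4.2.** *For every $\alpha>0$, we have $\sup_f\Pr(\operatorname{acc}(f)\ge p_T+\alpha)\to0$.*

*Proof.* Fix $k\ge1$. If $B(v)$ is a tree, let $M_v$ be the magnetization $X_k$ computed on it from the true labels on $S(v)$. Otherwise let $M_v=0$. By Lemma 4.1, the average $\frac1n\sum_v|M_v|$ has mean tending to $\mathbb E|X_k|$ and variance tending to zero.

Let $\mathcal F_v$ be generated by $G$ and the labels outside $I(v)$. Given $\mathcal F_v$, the law of the labels in $I(v)$ is proportional to
$$\prod_{yz\in E(G)}(1+\theta\sigma_y\sigma_z)\prod_{yz\notin E(G)}(1-p_{yz}),$$
where both products run over pairs that meet $I(v)$.

A.a.s., $B(v)$ is a tree with at most $n^{1/8}$ nodes and $|\sum_{z\notin I(v)}\sigma_z|\le2n^{2/3}$. In that case the first product, once normalized, is the posterior law of the broadcast process given the labels on $S(v)$. Up to an additive constant that does not depend on the labels, the logarithm of the second product is
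$$-\frac{d\theta}n\Big(\sum_{y\in I(v)}\sigma_y\Big)\Big(\sum_{z\notin I(v)}\sigma_z\Big)+O(n^{-3/4})=o(1),$$
uniformly in the labels on $I(v)$. Hence $D_v:=\sigma_v-M_v$ satisfies $\mathbb E\big|\mathbb E[D_v\mid\mathcal F_v]\big|\to0$.

Now let $u\ne v$. The event that $B(u)$ and $B(v)$ are disjoint is determined by $G$, and on this event $f_uf_vD_u$ is $\mathcal F_v$-measurable. Therefore
$$\big|\mathbb E[f_uf_vD_uD_v]\big|\le2\,\mathbb E\big|\mathbb E[D_v\mid\mathcal F_v]\big|+4\Pr\big(B(u)\cap B(v)\neq\emptyset\big)=o(1).$$
The bound does not depend on $f$, $u$ or $v$. So $\frac1n\sum_vf_vD_v\to0$ in $L^2$, uniformly in $f$. It follows that the right side of
$$\Big|\frac1n\sum_vf_v\sigma_v\Big|\le\frac1n\sum_v|M_v|+\Big|\frac1n\sum_vf_vD_v\Big|$$
tends to $\mathbb E|X_k|$ in probability, uniformly in $f$. To finish, choose $k$ with $\mathbb E|X_k|<2p_T-1+\alpha$. ∎

The proposition also applies to randomized algorithms, as one sees by conditioning on their random choices.

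### 4.3. The algorithm

Assume that $d\theta^2>1$, and set
$$\gamma=\frac12\Big(1-\frac1{d\theta^2}\Big),\qquad k=\lceil\sqrt{\log n}\rceil,\qquad\varepsilon=k^{-3}.$$

**Algorithm 1.**

1. Color each edge of $G$ independently, red with probability $\gamma$ and blue otherwise.
2. Run the algorithm of Theorem 2.2 on the blue graph to obtain $\xi$. Put $w_z=\xi_z-\frac1n\sum_y\xi_y$.
3. Compute $R=\sum_{uz\text{ red}}w_uw_z$ and $\hat\beta=|2\gamma d\theta R/n|^{1/2}$.
4. For each node $v$, form the ball $B(v)$ in the whole graph $G$. If it is not a tree, put $f_v=1$. Otherwise:
   - For each $u\in S(v)$, let $\lambda_u$ be the sum of $w_z$ over the red edges $uz$ with $z\notin B(v)$.
   - Put $\hat\tau_u=\operatorname{sgn}(\varepsilon\lambda_u+\hat\beta\zeta_u)$, where the $\zeta_u$ are independent and uniform on $[-1,1]$.
   - Run (3.3) on $B(v)$ from the values $y_u=\varepsilon\hat\tau_u$ on $S(v)$, and put $f_v=\operatorname{sgn}y_v$.
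5. Output $f$.

The running time is polynomial. Adding a uniform variable before taking a sign, as is also done in [16], makes the mean of $\hat\tau_u$ essentially linear in $\lambda_u$. The factor $\hat\beta$ cancels the unknown quality of $\xi$.

**Proposition 4.3.** *If $d\theta^2>1$, the output of Algorithm 1 satisfies $\mathbb E\operatorname{acc}(f)\ge p_T-o(1)$.*

The proof occupies the next two subsections.

### 4.4. Estimating the quality of the initial guess

Let $\mathcal H$ be generated by $\sigma$, the blue graph and $\xi$. Define
$$\beta=\frac{\gamma d\theta}n\sum_zw_z\sigma_z.$$
Let $s=1$ if $\beta\ge0$, and $s=-1$ otherwise.

The blue graph is a block model with parameters $(1-\gamma)a$ and $(1-\gamma)b$. Since $(1-\gamma)d\theta^2>1$, Theorem 2.2 applies to it. Centering $\xi$ changes $\sum_z\xi_z\sigma_z$ by at most $|\sum_z\sigma_z|$, which is a.a.s. at most $n^{2/3}$. Hence, for some constant $\beta_0>0$, the $\mathcal H$-measurable event
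$$\mathcal E=\{|\beta|\ge\beta_0\text{ and all blue degrees are at most }n^{1/8}\}$$
holds a.a.s. All conditional estimates below are made on $\mathcal E$.

Given $\mathcal H$, the pairs $uz$ that are not blue edges are red edges independently, with probabilities
$$q_{uz}=\frac{\gamma p_{uz}}{1-(1-\gamma)p_{uz}}=\frac{\gamma d}n(1+\theta\sigma_u\sigma_z)+O(n^{-2}).$$
We have $\sum_zw_z=0$ and $|w_z|\le2$. So, for any set $J$ of at most $2n^{1/8}$ nodes that contains $u$ and its blue neighbors,
$$\sum_{z\notin J}q_{uz}w_z=\beta\sigma_u+O(n^{-7/8}). \tag{4.1}$$

**Lemma 4.4.** *A.a.s., $\big|\hat\beta-|\beta|\big|\le n^{-1/4}$.*

*Proof.* By (4.1),
$$\mathbb E[R\mid\mathcal H]=\frac12\sum_uw_u\big(\beta\sigma_u+O(n^{-7/8})\big)=\frac{n\beta^2}{2\gamma d\theta}+O(n^{1/8}).$$
By independence, $\operatorname{Var}(R\mid\mathcal H)=O(n)$. Chebyshev's inequality now gives $|\hat\beta^2-\beta^2|=O(n^{-1/3})$ a.a.s. Divide by $\hat\beta+|\beta|\ge\beta_0$. ∎

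### 4.5. Labeling a node

**Lemma 4.5.** *For each $v$, the triple $(B(v),\sigma_{B(v)},s\hat\tau_{S(v)})$ can be coupled to agree a.a.s. with $(T_k,\sigma_{T_k},\tau_{L_k})$, where the noisy labels $\tau$ have strength $\varepsilon$.*

*Proof.* By Lemma 4.1, we may assume that $B(v)$ is a tree with at most $n^{1/8}$ nodes. We first replace $\hat\tau_u$ by
$$\tau_u^*=\operatorname{sgn}(\varepsilon\lambda_u+|\beta|\zeta_u).$$
On the event in Lemma 4.4, the two signs can differ only if $\big|\varepsilon\lambda_u+|\beta|\zeta_u\big|\le n^{-1/4}$. This has probability $O(n^{-1/4})$ over the choice of $\zeta_u$. By a union bound, $\hat\tau=\tau^*$ on $S(v)$ a.a.s.

Now condition on $\mathcal H$ and on $B(v)$. Revealing the ball exposes no pair $uz$ with $u\in S(v)$ and $z\notin B(v)$. Those of these pairs that are not blue are therefore still red independently, with probabilities $q_{uz}$. Different nodes $u$ use disjoint sets of pairs, so the signs $\tau_u^*$ are conditionally independent. By (4.1), the conditional mean of $\lambda_u$ is $\beta\sigma_u+O(n^{-7/8})$.

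Given also $\lambda_u$, the mean of $\tau_u^*$ is $\varepsilon\lambda_u/|\beta|$, provided that $\varepsilon|\lambda_u|\le|\beta|$. For large $n$, this condition can fail only if $u$ has more than $\beta_0k^3/2\ge\log n$ red edges leaving the ball. The probability of having at least $j$ such edges is at most $O(1)^j/j!$, so failure has probability $n^{-\omega(1)}$. Since $|\lambda_u|\le2n$ always, its contribution to the mean is negligible. Thus
$$\mathbb E[s\tau_u^*\mid\mathcal H,B(v)]=\varepsilon\sigma_u+O(n^{-7/8}).$$

The conditional law of $s\tau^*_{S(v)}$ is therefore within total variation distance $O(n^{-3/4})$ of the law of independent signs with means $\varepsilon\sigma_u$. The latter law depends only on the labeled ball, and it is the law of the noisy labels. Lemma 4.1 completes the coupling. ∎

*Proof of Proposition 4.3.* If $x=0$, then $p_T=1/2$ and there is nothing to prove. So assume $x>0$, and hence $\kappa>0$.

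Belief propagation is odd in its input, so $sf_v$ is the sign that it produces from $s\hat\tau$. By Lemma 4.5, uniformly in $v$,
$$\mathbb E[sf_v\sigma_v]=\mathbb E[\sigma_\rho\operatorname{sgn}Y_k]+o(1)=\mathbb E|Y_k|+o(1).$$
By Theorem 2.6 with $\varepsilon=k^{-3}$,
$$\mathbb E|Y_k|\ge\mathbb E|X_k|-k^3(1+\kappa)^{-k/2}\ge2p_T-1-o(1).$$
The sign $s$ is the same for all $v$. Hence
$$\mathbb E\Big|\frac1n\sum_vf_v\sigma_v\Big|\ge\frac1n\sum_v\mathbb E[sf_v\sigma_v]\ge2p_T-1-o(1).\qquad∎$$

*Proof of Theorem 2.5.* Proposition 4.2 gives $p_G\le p_T$.

If $d\theta^2>1$, let $f$ be the output of Algorithm 1. If $d\theta^2\le1$, then $p_T=1/2$ by Remark 3.4, and we let $f$ be constant. In both cases $\mathbb E\operatorname{acc}(f)\ge p_T-o(1)$. Since the accuracy is bounded, Proposition 4.2 also gives $\mathbb E(\operatorname{acc}(f)-p_T)_+\to0$. Therefore
$$\mathbb E|\operatorname{acc}(f)-p_T|=2\,\mathbb E(\operatorname{acc}(f)-p_T)_++p_T-\mathbb E\operatorname{acc}(f)\le o(1),$$
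and $\operatorname{acc}(f)\to p_T$ in probability.

Finally, for each $n$, fix the algorithm's random choices so that $\mathbb E|\operatorname{acc}(f)-p_T|$ does not increase. This gives deterministic functions of $G$ whose accuracy tends to $p_T$ in probability, so $p_G\ge p_T$. ∎
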